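\documentclass[11pt]{article}
\usepackage{parskip,fullpage,amsmath,amssymb,amsthm,tabularx}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{conjecture}[lemma]{Conjecture}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Complete}{{\sf Complete}}
\newcommand{\PCC}{\textsf{PC-Conj}}

\title{Recovery From Detection in Secret Leakage Planted Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a secret leakage planted clique problem, a clique is drawn from an arbitrary prior and planted in $G(n,1/2)$. We consider cliques of size $k=\lfloor n^\alpha\rfloor$ with $0<\alpha<1/2$. The strongest logspace hardness results of Mardia \cite{Mar21} assume that \emph{detection} is hard despite leakage. The evidence offered there is a conditional lower bound for \emph{recovery}, together with the belief that the two tasks are equivalent under any leakage.
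\begin{quote}
\textit{For an arbitrary prior, how accurate must a test be before it lets us recover the clique?}
\end{quote}
We locate the answer at false positive rate $2^{-\frac12\log^2(n/k^2)}$. For every prior, a test with constant power and at most this false positive rate yields exact recovery with constant probability. The reduction takes time $n^{O(\log\log n)}$, or polynomial time if it is given $O(\log\log n)$ random clique vertices as hints. If the planted clique conjecture holds for the corresponding running time, the constant $\frac12$ is optimal. The matching example is a $2$-transitive prior of nearly full entropy with a logspace test, so under the usual planted clique conjecture the belief above is false. Two ideas drive the reduction.
\begin{enumerate}
\item If a test responds to more of the clique than we have found, its vertex exposure martingale assigns noticeable weight to the missing vertices.
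\item The hints let us resample most of the graph. This allows us to estimate the expected weights from a single input, and so to repeat the first step without conditioning on the noise.
\end{enumerate}
Without hints, we show that a logspace test with constant power and a small enough inverse polynomial false positive rate yields one clique vertex with constant probability, in logspace with multiple access randomness.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A planted statistical problem comes with two computational tasks. Detection asks whether a signal is present, and recovery asks where it is. Reductions between statistical problems usually start from the hardness of detection. The hardness of recovery is often easier to support, because a proposed solution can be checked. It is therefore useful to know when the second kind of hardness implies the first.

For the planted clique problem with a uniformly random clique, the two tasks are known to be closely tied, both in polynomial time \cite{AAK07,HS23,HS24} and in small space \cite{Mar20}. Many reductions, however, start from a \emph{secret leakage} variant \cite{BB20}, in which the clique is drawn from some other prior. The known arguments relabel vertices or pass to subgraphs. Under a general prior, these operations lead to a different problem.

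The issue is central to the work of Mardia \cite{Mar21}, who showed that leakage helps in implementing reductions in logarithmic space. His most general results assume that detection stays hard, for the $k$-partite and hypergraph problems, when a few clique vertices are revealed. He proves, from the conjectures without revealed vertices, that recovery stays hard \cite[Lemmas 6.4 and 6.5]{Mar21}. To pass from recovery to detection, he proposes that space efficient detection and recovery are equivalent for secret leakage variants in general, and remarks that an exception would be surprising \cite[Section 2.8]{Mar21}.
\begin{quote}
\textit{What is the strongest lower bound for detection that follows, for every prior, from the hardness of recovery?}
\end{quote}
There are three reasons to ask.
\begin{enumerate}
\item The answer shows how far this route to evidence for leakage assumptions can be taken.
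\item New priors are designed for new applications. A reduction that ignores the prior applies to all of them at once.
\item One would like to know whether a test can be very confident that a clique is present without, in effect, having found it.
\end{enumerate}

\section{Our Results and Techniques}
\label{sec:results}

Let $P_K$ be the distribution of $G(n,1/2)$ with a clique planted on the set $K$, and let $Q$ be the distribution with no planted clique. For a test $f$, write $P_K(f)$ and $Q(f)$ for its acceptance probabilities. Its \emph{false positive rate} is $Q(f)$, and its \emph{power} is the average of $P_K(f)$ over the prior. A \emph{hint} is an independent uniformly random vertex of $K$. Hints are given to recovery algorithms and never to tests. Throughout this section $k=\lfloor n^\alpha\rfloor$ for a constant $0<\alpha<1/2$, and
\[ t_*:=\log(n/k^2). \]

\noindent\fbox{\parbox{0.98\textwidth}{
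For every prior, a test with constant power and false positive rate at most $2^{-t_*^2/2}$ gives exact recovery with constant probability. The reduction takes time $n^{O(\log\log n)}$, or polynomial time with $O(\log\log n)$ hints. If the planted clique conjecture holds for the corresponding running time, this fails at rate $2^{-(1/2-\epsilon)t_*^2}$ for every $\epsilon>0$, even for logspace tests.
}}

Read in the other direction, this is a lower bound. If algorithms running in time $n^{O(\log\log n)}$ recover the clique only with vanishing probability, then every polynomial time test with constant power has false positive rate above $2^{-t_*^2/2}$.

\subsection{An example: cliques that contain an arithmetic progression}

Some gap between detection and recovery is easy to produce. If two clique vertices are public, checking the edge between them already gives a constant advantage. One might hope to exclude such examples by asking, as \cite{Mar21} does, for priors with high entropy and much symmetry. These requirements do not help, and the gap can be very large.

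Take the vertex set to be $\mathbb{Z}_n$ for a prime $n$. Let the clique consist of a random arithmetic progression of length $t\approx(1-\epsilon)t_*$ and $k-t$ further random vertices. A logspace algorithm can try every progression. However, the common neighborhood of the progression still has far more than $k^2$ vertices, which leaves room for a hard planted clique instance.
\begin{quote}
(Theorem~\ref{thm:example}, informal) This prior is $2$-transitive, and its min-entropy is within $\log^2n$ of the maximum. It has a deterministic logspace test with power $1$ and false positive rate at most $2^{-(1/2-\epsilon)t_*^2}$. Under the planted clique conjecture, recovery is impossible in polynomial time, and hence in logspace, even with $o(\log n)$ hints.
\end{quote}
The example concerns the general equivalence only. It does not contradict the two specific clique leakage conjectures of \cite{Mar21}.

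\textbf{What remains:} This test earns a likelihood ratio of about $2^{\binom t2}$ by finding $t$ clique vertices. The main work of the paper is to show that no prior and no test can do better.

\subsection{From a test to vertex weights: one clique vertex in logspace}

Reveal the input one vertex at a time, and track the probability that $f$ accepts when the unrevealed part is replaced by fresh randomness. This quantity starts at $Q(f)$ and ends at $f(G)$. It is a martingale at every vertex outside the clique, so any systematic increase comes from clique vertices. Either a few of them cause large jumps, or many of them cause small jumps whose sizes can serve as weights in a degree test.
\begin{quote}
(Theorem~\ref{thm:logspace}, informal) For every prior, a logspace test with constant power and false positive rate at most $n^{-410}$ gives a multiple access randomized logspace algorithm that outputs a clique vertex with constant probability. No hints are used.
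\end{quote}

\subsection{An obstacle to iterating: there is only one graph}

Sampling estimates the martingale only while it is at least $1/\operatorname{poly}(n)$. We therefore see $O(\log n)$ bits of an increase that may total $\Theta(\log^2n)$ bits. The natural remedy is to reveal the clique vertices found so far first, and to repeat.

The vertices we find, however, are functions of the noise in the input. Each may carry $\log k$ bits of information about it. After $\Theta(\log n)$ rounds we may have conditioned on $\Theta(\log^2n)$ bits, which is the size of the whole effect under study. The martingale property is then lost. The problem would disappear if we could use the \emph{expected} jump sizes under $P_K$, since these do not depend on the noise. But we have only one sample from $P_K$.

\subsection{Harvesting fresh samples from hints: the threshold}

A vertex that is not adjacent to some known clique vertex lies outside the clique. Mardia \cite[Lemma 5.11]{Mar21} uses this fact to read random bits from the input. We use it to overwrite them. With $r$ hints we can resample the edges at all but a $2^{-r}$ fraction of the non-clique vertices, and obtain a new sample from $P_K$ with the same $K$.

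These samples are not independent. Still, an entropy argument (Lemma~\ref{lem:resample}) shows that with $r=O(\log\log n)$ they estimate the mean of any fixed $[0,1]$-valued statistic to \emph{relative} error $1/\operatorname{polylog}(n)$, up to a negligible additive term. The iteration can then follow a sequence of vertex sets that does not depend on the noise.
\begin{quote}
(Theorem~\ref{thm:extract}, informal) Suppose $P_K(f)\ge1/\operatorname{poly}(n)$. Given $G\sim P_K$, black-box access to $f$, and $O(\log\log n)$ hints, a polynomial time algorithm finds, with high probability, a set $S\subseteq K$ with $P_S(f)\ge(1-o(1))P_K(f)$.
\end{quote}
In words, the test accepts almost as often if we plant only the part of the clique that we can find. This statement cannot hold with $O(1)$ hints unless planted cliques of size $\sqrt n/\log n$ can be found in polynomial time (Lemma~\ref{lem:hints}).

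Since $P_S(f)\le2^{\binom{|S|}2}Q(f)$, a false positive rate of $2^{-t_*^2/2}$ forces $|S|\ge t_*-1$. The common neighborhood of $S$ then has $O(k^2)$ vertices, and the rest of the clique can be found spectrally. This is Theorem~\ref{thm:threshold}. Table~\ref{tab:summary} collects the results.

\begin{table}[h]
\renewcommand{\arraystretch}{1.3}
\begin{tabularx}{\textwidth}{|l|X|X|}
\hline
\textbf{False positive rate} & \textbf{Conclusion} & \textbf{Resources or assumption}\\ \hline
$n^{-410}$ & Every prior: one clique vertex is found (Theorem~\ref{thm:logspace}) & Multiple access randomized logspace, for a test in that class\\ \hline
$2^{-(1/2-\epsilon)t_*^2}$ & Some prior: recovery is hard (Theorem~\ref{thm:example}) & Planted clique conjecture for the class of algorithms considered\\ \hline
$2^{-t_*^2/2}$ & Every prior: the clique is found (Theorem~\ref{thm:threshold}) & Time $n^{O(\log\log n)}$, or polynomial time with $O(\log\log n)$ hints\\ \hline
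\end{tabularx}
\caption{What a test with constant power implies. The algorithms succeed with constant probability.}
\label{tab:summary}
\end{table}

\subsection{Open problems}

\begin{enumerate}
\item Lemma~\ref{lem:hints} uses a test with small advantage. It leaves open whether Theorem~\ref{thm:threshold} holds in polynomial time without hints.
\item The reduction in Theorem~\ref{thm:threshold} stores $\Theta(\log n)$ vertices and computes eigenvectors, so it is not a logspace reduction. We do not know which false positive rates, if any, force exact recovery in logspace for every prior.
\end{enumerate}

\section{Related Work}
\label{sec:related}

\textbf{Detection and recovery for the uniform prior:} Alon et al.\ \cite{AAK07} reduced recovery to detection by modifying the graph around one vertex at a time. Hirahara and Shimizu \cite{HS23,HS24} extended such reductions to tests with small advantage, and proved many forms of the planted clique conjecture equivalent. Mardia \cite{Mar20} compared the space complexity of the two tasks. For the uniform prior these results need much less accurate tests than ours. We know of no earlier reduction to exact recovery that applies to every prior.

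\textbf{Leakage and detection--recovery gaps:} General priors were introduced by Brennan and Bresler \cite{BB20}. For planted dense subgraph, gaps between detection and recovery are supported by low-degree bounds \cite{SW22} and by reductions \cite{BJ23}. Those gaps occur for planted sets larger than $\sqrt n$, where counting edges is an effective test. Bogdanov, Jones, Rosen, and Zadik \cite{BJRZ24} study, in the low-degree model, how many vertices of a planted random subgraph can be leaked before detection becomes easy.

\textbf{Sources of our techniques:} Restricting to the common neighborhood of guessed clique vertices and then taking an eigenvector is due to Alon, Krivelevich, and Sudakov \cite{AKS98}; see \cite{KM26} for recent improvements in running time. Dekel, Gurel-Gurevich, and Peres \cite{DGP14} showed how to complete a clique from an adversarially chosen subset. Our Lemma~\ref{lem:complete} is a variant of these arguments. Lemma~\ref{lem:embed} runs the neighborhood restriction backwards, in the manner of the embedding reductions in \cite{HS23,HS24}. Our use of the exposure martingale is a form of Yao's hybrid argument \cite{Yao82}. Lemma~\ref{lem:resample} is a strong data processing inequality, proved by the usual chain rule method \cite{PW17}. Random thresholds that make estimates reproducible appear in \cite{SZ99,ILPS22}.

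\section{Technical Preliminaries}
\label{sec:prelim}

We write $\log$ for the base $2$ logarithm, $\ln$ for the natural logarithm, and $L:=\log n$. Relative entropy $\KL$ is in nats. All statements are for sufficiently large $n$. The subgraph of $G$ induced on $W$ is $G[W]$.

\begin{definition}[Planted distributions and tests]\ \\
For $K\subseteq[n]$, a sample from $P_K$ contains every pair inside $K$ as an edge, and every other pair independently with probability $1/2$. Vertices outside $K$ are \emph{noise vertices}. We set $Q:=P_\emptyset$, and $P_\rho:=\E_{K\sim\rho}P_K$ for a prior $\rho$ on $k$-subsets of $[n]$. The mean of a function $h$ under a distribution $P$ is written $P(h)$. A \emph{test} is a function $f$ from graphs to $[0,1]$. A call to $f$ on a graph $x$ returns a fresh random bit with mean $f(x)$.
\end{definition}

Since $P_S$ is $Q$ conditioned on an event of probability $2^{-\binom{|S|}2}$, every test satisfies
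\begin{equation}\label{eq:lr}
P_S(f)\le 2^{\binom{|S|}{2}}\,Q(f).
\end{equation}

\begin{definition}[Hints and common neighborhoods]\ \\
\emph{Hints} are uniformly random vertices of $K$ that, given $K$, are independent of each other and of the graph. For a set or tuple $R$ of vertices, $N(R)$ is the set of vertices that are equal or adjacent to each member of $R$. If $R$ lies in $K$, then $K\subseteq N(R)$.
\end{definition}

\begin{definition}[Balanced and typical graphs]\label{def:typical}\ \\
Let $G$ contain the clique $K$ of size $k$. Let $A$ be its $\pm1$ adjacency matrix, with $+1$ for edges and on the diagonal, and let $X:=A-\one_K\one_K^{\top}$. We call $G$ \emph{balanced} if every noise vertex has at most $2k/3$ neighbors in $K$. We call it \emph{typical} if it is balanced and
\begin{enumerate}
\item every principal submatrix of $X$ satisfies $\|X_W\|\le7\sqrt{|W|L}$ in operator norm, and
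\item every $S\subseteq K$ with $|S|\le L$ satisfies $|N(S)\setminus K|\le 2n2^{-|S|}+2L^2$.
\end{enumerate}
\end{definition}

Section~\ref{sec:aux} proves two facts for $k\ge n^\alpha$. First, $G\sim P_K$ is typical with probability $1-O(1/n)$. Second, on a typical graph, a polynomial time procedure $\Complete(W)$ returns $K$ from any nonempty set $W$ with $|W\cap K|\ge1000\sqrt{|W|L}$, and never returns a wrong set.

Following \cite{Mar21}, a \emph{multiple access randomized logspace} algorithm has $O(\log n)$ bits of working memory and may read a polynomially long random string repeatedly. Such an algorithm recovers $K$ if, on one random string, it correctly decides membership in $K$ for every vertex. Deterministic logspace algorithms are a special case.

\begin{conjecture}[Planted clique conjecture for a class $\mathcal C$: $\PCC(\mathcal C)$]\label{conj:pc}\ \\
Let $\beta>0$ be any constant, and let $n\to\infty$ and $k\le n^{1/2-\beta}$ be non-decreasing sequences. Every algorithm in $\mathcal C$ has advantage $o(1)$ in distinguishing $Q$ from $P_\rho$, where $\rho$ is uniform on $k$-subsets.
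\end{conjecture}

The class $\mathcal C$ will always be one of three: multiple access randomized logspace, randomized polynomial time, or randomized time $n^{O(\log\log n)}$. The second gives the usual conjecture. The first version follows from the second, and also from Mardia's clique leakage hypergraph conjecture \cite[Conjecture 5.16 and Lemma 5.17]{Mar21}. The third is consistent with the best known algorithms, which take time $n^{\Theta(\log n)}$; compare \cite{MRS21}. The conjecture is used only in Section~\ref{sec:example}.

\section{Easy Detection and Hard Recovery}
\label{sec:example}

Fix rational constants $\alpha\in(0,1/2)$ and $\epsilon\in(0,1/2)$. Let $n$ be prime, identify the vertices with $\mathbb Z_n$, and put $k=\lfloor n^\alpha\rfloor$ and $t=\lfloor(1-\epsilon)(1-2\alpha)L\rfloor$.

\begin{definition}[Progression prior: $\rho_{\sf AP}$]\ \\
Choose $a\in\mathbb Z_n$ and $b\in\mathbb Z_n\setminus\{0\}$ uniformly. The clique consists of $a,a+b,\dots,a+(t-1)b$ and a uniformly random set of $k-t$ other vertices.
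\end{definition}

\begin{lemma}[Embedding planted clique in the progression prior]\label{lem:embed}\ \\
If $\PCC(\mathcal C)$ is true, every algorithm in $\mathcal C$ recovers $K$ from $G\sim P_{\rho_{\sf AP}}$ with probability $o(1)$, even when it is given $q=o(\log n)$ hints.
\end{lemma}
\begin{proof}
Suppose that an algorithm $\mathcal A$ succeeds with probability at least $p>0$ for infinitely many $n$. Put $s=t+q$, $k'=k-s$, and $n'=\lfloor n2^{-s-1}\rfloor$. Then $n'=n^{2\alpha+\epsilon(1-2\alpha)-o(1)}$. Hence $n\le(n')^{1/\alpha}$, and $k'\le(n')^{1/2-\beta}$ for a constant $\beta>0$. We detect a uniformly planted $k'$-clique in a graph $G'$ on $n'$ vertices.

\textbf{The reduction:} Build a graph on $n$ slots. The first $s$ slots are \emph{special} and form a clique. Each other slot receives a pattern in $\{\pm1\}^s$, which gives its edges to the special slots. The first $k'$ of these patterns are all ones, and the remaining $n-k$ are independent and uniform. Since $(n-k)2^{-s}\ge1.9n'$, with probability $1-o(1)$ at least $n'$ patterns are all ones. If not, reject. Place $G'$ on the first $n'$ slots with the all ones pattern, and fill in every remaining pair uniformly.

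Send the first $t$ slots to a uniformly random progression. Send the other slots to the other vertices by a uniformly random bijection. Run $\mathcal A$, with the images of slots $t+1,\dots,s$ as hints. Accept if the vertices of $G'$ in its output form a clique of size $k'$ in $G'$.

\textbf{Correctness:} If $G'$ has no planted clique, then with probability $1-o(1)$ it has no $k'$-clique at all, and we reject.

Suppose $G'$ has a planted clique. Let $K$ be the image of this clique and the special slots. The multiset of patterns on the $n-k$ other slots is exactly the multiset of the $n-k$ uniform draws. The random bijection therefore makes $K$ a sample from $\rho_{\sf AP}$, and gives the noise vertices independent uniform patterns, up to the event of probability $o(1)$ excluded above. All other pairs not inside $K$ are independent and uniform. The hints are uniformly random distinct vertices of $K$ outside the progression. True hints have this form except with probability $qs/k=o(1)$. So we accept with probability at least $p-o(1)$.

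\textbf{Resources:} The reduction accepts only when it has found a $k'$-clique. It can therefore try all of the polynomially many candidates for $(n,t,q)$, and need not know the right one. This proves the lemma for the two time classes, after passing to a subsequence on which $n'$ and $k'$ increase.

In the logspace case, the patterns, the progression, and the new edges are read from the multiple access random string. The rank of a slot among those with the all ones pattern is found by counting. For the bijection we use \cite[Lemma 8.1]{Mar21}: from polynomially many multiple access random bits, one can evaluate in logspace a map that is within total variation distance $o(1)$ of a uniform permutation. Its inverse is found by search. Thus each input bit of $\mathcal A$ can be recomputed in logspace, and the final check can also be done in logspace.
\end{proof}

\begin{theorem}[A detection--recovery gap up to the threshold]\label{thm:example}\ \\
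The prior $\rho_{\sf AP}$ has the following properties.
\begin{enumerate}
\item It is invariant under a $2$-transitive group, and its min-entropy is at least $\log\binom nk-\log^2n$.
\item A deterministic logspace test $f$ has $P_{\rho_{\sf AP}}(f)=1$ and $Q(f)\le2^{-(1/2-\epsilon)\log^2(n/k^2)}$.
\item If $\PCC(\mathcal C)$ is true, every algorithm in $\mathcal C$ recovers the clique with probability $o(1)$, even with $o(\log n)$ hints.
\end{enumerate}
\end{theorem}
\begin{proof}
The prior is invariant under the invertible affine maps of $\mathbb Z_n$. Every set has probability at most $\binom{n-t}{k-t}^{-1}\le n^t\binom nk^{-1}$. This gives the first claim.

Let $f$ accept if some $t$-term progression is a clique. This needs four counters, and
\[Q(f)\le n^22^{-\binom t2}=2^{-((1-\epsilon)^2/2-o(1))\log^2(n/k^2)}.\]
Since $(1-\epsilon)^2/2>1/2-\epsilon$, the second claim follows. The third is Lemma~\ref{lem:embed}.
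\end{proof}

\section{Harvesting Fresh Samples from Hints}
\label{sec:resample}

Fix a set $K$ of size $k\ge n^\alpha$. Let $G\sim P_K$, and let $R$ be a tuple of $r$ hints with $1\le r\le L$. Put $Z_R:=(N(R),G[N(R)])$. For a function $h$ on graphs, define
\[\widetilde h:=\E\,[\,h(G)\mid R,Z_R\,].\]

An algorithm can sample from this conditional distribution without knowing $K$. It keeps $G[N(R)]$. Each vertex outside $N(R)$ is a noise vertex, and receives uniformly random edges to the vertices of $R$, conditioned on at least one being absent. Every other pair with an endpoint outside $N(R)$ is drawn uniformly. Rejection sampling does this in polynomial time with exponentially small error.

\begin{lemma}[Resampling estimates means to small relative error]\label{lem:resample}\ \\
Let $\gamma:=5L(2/3)^{r/2}$. For every fixed function $h$ from graphs to $[0,1]$,
\[\E_{G,R}\bigl|\widetilde h-P_K(h)\bigr|\le\gamma\,P_K(h)+2^{1-L^2}.\]
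\end{lemma}
\begin{proof}
Let $\zeta:=ne^{-k/18}$. By Hoeffding's inequality, $G$ is balanced except with probability $\zeta$. Let $\phi(y):=y\ln y-y+1$. This function is convex, $\phi(0)=1$, and
\begin{equation}\label{eq:phi}
(\sqrt y-1)^2\le\phi(y)\le(y-1)^2\qquad(y\ge0).
\end{equation}

\textbf{Relative entropy contracts:} Let $\mu$ be any distribution on balanced graphs containing the clique $K$. Write $\mu^{Z_R}$ and $P_K^{Z_R}$ for the laws of $Z_R$, with $R$ fixed. We claim that
\begin{equation}\label{eq:contract}
\E_R\,\KL\bigl(\mu^{Z_R}\,\|\,P_K^{Z_R}\bigr)\le9\bigl((2/3)^r\KL(\mu\,\|\,P_K)+\zeta\bigr).
\end{equation}
List the noise vertices as $v_1,v_2,\dots$. Let $B_i$ record the edges from $v_i$ to $K\cup\{v_1,\dots,v_{i-1}\}$. Under $P_K$ the $B_i$ are independent and uniform. Let $I_i$ indicate that $v_i\in N(R)$. Let $B_i'$ equal $B_i$ if $I_i=1$, and a blank symbol otherwise. Then $Z_R$ is a function of $(B_i')_i$. By data processing, the chain rule, and convexity,
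\begin{equation}\label{eq:chain}
\KL\bigl(\mu^{Z_R}\|P_K^{Z_R}\bigr)\le\sum_i\E_\mu\KL\bigl(\mu(B_i'\mid B'_{<i})\,\|\,P_K(B_i')\bigr)\le\sum_i\E_\mu\KL\bigl(\mu(B_i'\mid B_{<i})\,\|\,P_K(B_i')\bigr),
\end{equation}
where the arguments of $\KL$ denote the indicated laws of $B_i'$.

Fix $i$ and a value of $B_{<i}$. Let $g$ be the density of the conditional law of $B_i$ with respect to the uniform distribution $U$. It does not depend on $R$. Put $p=\E_U[I_i]\le1/2$ and $p'=\E_U[gI_i]$. The corresponding term of \eqref{eq:chain} is
\[\E_U[I_i\phi(g)]+(1-p)\,\phi\Bigl(\frac{1-p'}{1-p}\Bigr).\]
By \eqref{eq:phi} and Jensen's inequality, the second summand is at most
\[2(p'-p)^2\le8(\sqrt{p'}-\sqrt p)^2\le8p\,\phi(p'/p)\le8\,\E_U[I_i\phi(g)].\]
If $B_i$ gives $v_i$ exactly $d$ neighbors in $K$, then $\E_R[I_i]=(d/k)^r$. The event $d>2k/3$ has probability at most $e^{-k/18}$ under $U$, and on it $g=0$ and $\phi(g)=1$. Averaged over $R$, the term is therefore at most
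\[9\bigl((2/3)^r\,\E_U[\phi(g)]+e^{-k/18}\bigr).\]
By the chain rule, the quantities $\E_U[\phi(g)]$, averaged over $B_{<i}$ and summed over $i$, give $\KL(\mu\|P_K)$. This proves \eqref{eq:contract}.

\textbf{From entropy to means:} If $P_K(h)\le2^{-L^2}$, the lemma follows from $\E\,\widetilde h=P_K(h)$ and the triangle inequality. Otherwise, let $h_0$ equal $h$ on balanced graphs and $0$ elsewhere. Replacing $h$ by $h_0$ changes the left side of the lemma by at most $2\zeta\le2^{-L^2}$. Let $\mu$ have density $h_0/P_K(h_0)$ with respect to $P_K$. Then $\KL(\mu\|P_K)\le\ln(1/P_K(h_0))\le L^2$.

The density of $\mu^{Z_R}$ with respect to $P_K^{Z_R}$ is $\widetilde{h_0}/P_K(h_0)$. Pinsker's inequality, Jensen's inequality, and \eqref{eq:contract} now give
\[\E\bigl|\widetilde{h_0}-P_K(h_0)\bigr|\le P_K(h_0)\sqrt{18\bigl((2/3)^rL^2+\zeta\bigr)}\le\gamma\,P_K(h).\qedhere\]
\end{proof}

\section{Recovering Clique Vertices from a Test}
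\label{sec:recover}

\begin{definition}[Exposure process]\label{def:exposure}\ \\
Fix a test $f$, a set $S\subseteq K$, and $\eta\in(0,1)$. For $v=0,\dots,n$, let $Y_v(x)$ be $\eta$ plus the mean of $f$ on a graph that agrees with $x$ inside $S\cup[v]$ and is uniformly random elsewhere.
\end{definition}

Under $P_K$ we have $Y_0=\eta+P_S(f)$ and $Y_n=\eta+f(G)$. If $v\in S$, then $Y_v=Y_{v-1}$. The pairs revealed at a noise vertex are uniform under $P_K$, so
\begin{equation}\label{eq:mart}
\E\bigl[\,Y_v\bigm|G[S\cup[v-1]]\,\bigr]=Y_{v-1}\qquad\text{for all }v\notin K.
\end{equation}

\subsection{The part of the clique that a test responds to}

Fix a constant $c\ge1$. In this subsection $\eta:=n^{-c}$ and $\delta:=L^{-c}$. For a given $S$, define
\[h_v:=\bigl(\sqrt{Y_v}-\sqrt{Y_{v-1}}\bigr)^2\in[0,1]\qquad\text{and}\qquad a_v:=P_K(h_v).\]
The weights $a_v$ depend only on $f$, $K$, and $S$. Put $\Lambda:=cL+2$ and $D:=720\Lambda L^2/\delta^2$.

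\begin{lemma}[Unexplained acceptance gives informative weights]\label{lem:weights}\ \\
Suppose $P_K(f)\ge\eta$ and $P_S(f)\le(1-\delta/4)P_K(f)$. Then there are an integer $j\ge1$ and a number $\tau\ge n^{-c-3}$ such that at least $j$ vertices of $K\setminus S$ have $a_v\ge\tau$, and
\[\sum_{v\in[n]}a_v\le Dj^2\tau.\]
\end{lemma}
\begin{proof}
All expectations are under $P_K$. Let $b_v:=\E|Y_v-Y_{v-1}|$, $b:=\sum_{v\in K}b_v$, and $m:=\max_v\E Y_v$. By \eqref{eq:mart}, $|\E Y_v-Y_0|\le b$ for every $v$. Taking $v=n$ gives $b\ge\delta P_K(f)/4$. Since $Y_0\le2P_K(f)$, we obtain
\begin{equation}\label{eq:mb}
b\ge\delta\eta/4\qquad\text{and}\qquad m\le9b/\delta.
\end{equation}

\textbf{The total weight is small:} Let $\Psi(y):=y\ln y$. On $[\eta,2]$ we have $|\Psi'(y)|\le\Lambda$ and $|\Psi(y)|\le\Lambda y$. For a noise vertex $v$, \eqref{eq:mart} and \eqref{eq:phi} give
\[\E[\Psi(Y_v)-\Psi(Y_{v-1})]=\E[Y_{v-1}\,\phi(Y_v/Y_{v-1})]\ge a_v.\]
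For a clique vertex the left side is at least $-\Lambda b_v$. Summing over $v$ gives $\sum_{v\notin K}a_v\le\Lambda(2m+b)$. Also $a_v\le b_v$ for every $v$. With \eqref{eq:mb}, this yields
\begin{equation}\label{eq:total}
\sum_{v\in[n]}a_v\le20\Lambda b/\delta.
\end{equation}

\textbf{The clique carries enough weight:} By Cauchy--Schwarz,
\[b_v^2\le a_v\,\E\bigl(\sqrt{Y_v}+\sqrt{Y_{v-1}}\bigr)^2\le4ma_v.\]
Sort the weights of the clique vertices as $a_{(1)}\ge\dots\ge a_{(k)}$. Choose $j$ to maximize $j^2a_{(j)}$, and let $\tau:=a_{(j)}$. Then $\sqrt{a_{(i)}}\le j\sqrt\tau/i$ for all $i$, so
\[b\le2\sqrt m\sum_{i\le k}\frac{j\sqrt\tau}{i}\le2Lj\sqrt{m\tau}.\]
Squaring and using \eqref{eq:mb} gives $b\le36L^2j^2\tau/\delta$. Together with \eqref{eq:total}, this is the stated bound on the total weight. It also gives $\tau\ge\delta^2\eta/(144L^2n^2)\ge n^{-c-3}$. Vertices of $S$ have weight zero, so the $j$ heaviest clique vertices lie outside $S$.
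\end{proof}

\begin{theorem}[Finding a subclique that accounts for the test]\label{thm:extract}\ \\
For all constants $\alpha>0$ and $c\ge1$ there is a randomized polynomial time oracle algorithm with the following guarantee. Let $K\subseteq[n]$ be any set of size $k\ge n^\alpha$, and let $f$ be any test with $P_K(f)\ge n^{-c}$. The algorithm receives $k$, a graph $G\sim P_K$, $O(\log\log n)$ hints, and oracle access to $f$. With probability at least $1-\log^{-c}n$, it outputs a set $S\subseteq K$ such that
\[P_S(f)\ge(1-\log^{-c}n)\,P_K(f).\]
\end{theorem}
\begin{proof}
Split the hints into two tuples $R$ and $R'$ of length $r=\lceil C\log L\rceil$, where the constant $C$ is chosen at the end. Tildes refer to $R$. Let $\gamma$ be as in Lemma~\ref{lem:resample}, and note that $(2/3)^r\le\gamma$.

\textbf{The algorithm:} Start with $S=\emptyset$ and run at most $T:=\lceil10^6L\rceil+1$ rounds of the following steps. All estimates are nonnegative and have additive accuracy $n^{-c-6}$.
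\begin{enumerate}
\item If $S\neq\emptyset$ and $\Complete(S)$ returns a set, output that set.
\item Estimate $P_S(f)$ and $\widetilde f$. If the first estimate is at least $1-\delta/2$ times the second, output $S$.
\item For $v\in N(R')\setminus S$, let $\hat a_v$ be an estimate of $\widetilde{h_v}$. For all other $v$, let $\hat a_v=0$. Sort the vertices by decreasing $\hat a_v$ and run $\Complete$ on every nonempty prefix. If some call returns a set, output it.
\item Draw $\theta$ uniformly from $n+1$ equally spaced points spanning $[1/4,1/2]$. Add to $S$ the lowest numbered vertex $v$ with $\hat a_v\ge\theta\max_u\hat a_u$.
\end{enumerate}
The values $P_S(f)$ and $Y_v(x)$ are estimated by calling $f$ on random graphs. The square root is $n^{c/2}$-Lipschitz on $[\eta,2]$, so $h_v(x)$ can be estimated as well. Averaging over the resampled graphs of Section~\ref{sec:resample} gives $\widetilde f$ and $\widetilde{h_v}$. Polynomially many samples make all estimates accurate except with probability $1/n$.

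Let $\mathcal G$ be the event that the estimates are accurate and $G$ is typical. It fails with probability $O(1/n)$, and below we bound probabilities of events intersected with $\mathcal G$. On $\mathcal G$, any output in steps 1 and 3 equals $K$, which is a correct answer.

\textbf{An ideal sequence of sets:} Let $j_0:=4\cdot10^6L$ and $D':=Dj_0^2$. Call a set $S\subseteq K$ \emph{final} if
\begin{enumerate}
\item[(i)] $|S|\ge10^6L$, or
\item[(ii)] $P_S(f)>(1-\delta/4)P_K(f)$, or
\item[(iii)] (ii) fails and Lemma~\ref{lem:weights} gives $j\ge j_0$.
\end{enumerate}
If $S$ is not final, let $a_{\max}:=\max_{v\in K}a_v>0$. The \emph{successor} of $S$ for the threshold $\theta$ is obtained by adding the lowest numbered $v\in K$ with $a_v\ge\theta a_{\max}$. This vertex is not in $S$.

Starting from $\emptyset$ and using the algorithm's thresholds, we obtain a sequence of at most $T$ sets that ends in a final set. This sequence is independent of $G$, $R$, and $R'$. By a union bound over its members, it suffices to prove the following for each \emph{fixed} $S\subseteq K$. Except with probability $\delta/T$, a round started at $S$ either outputs a correct answer, or $S$ is not final and the round moves to its successor.

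\textbf{Steps 1 and 2:} In case (i), $|S\cap K|=|S|\ge1000\sqrt{|S|L}$, so step 1 outputs $K$.

By Lemma~\ref{lem:resample} and Markov's inequality, except with probability $O(\gamma/\delta)$, the two estimates in step 2 are within $\delta P_K(f)/10$ of $P_S(f)$ and $P_K(f)$ respectively. Any output in step 2 then satisfies
\[P_S(f)\ge\bigl((1-\delta/2)(1-\delta/10)-\delta/10\bigr)P_K(f)\ge(1-\delta)P_K(f).\]
In case (ii), step 2 does produce an output, because $1-\delta/4-\delta/10\ge(1-\delta/2)(1+\delta/10)$.

\textbf{The estimated weights:} We may now assume that (i) and (ii) fail. Let $j$ and $\tau$ come from Lemma~\ref{lem:weights}. Let $a'$ agree with $a$ on $K$ and vanish elsewhere. For a clique vertex, Lemma~\ref{lem:resample} bounds $\E|\widetilde{h_v}-a_v|$ by $\gamma a_v+2^{1-L^2}$. For a noise vertex, $\E\,\widetilde{h_v}=a_v$. Given $R$ and a balanced $G$, such a vertex lies in $N(R')$ with probability at most $(2/3)^r\le\gamma$. Hence
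\begin{equation}\label{eq:l1}
\E\bigl[\|\hat a-a'\|_1\one_{\mathcal G}\bigr]\le\gamma\sum_va_v+n\bigl(n^{-c-6}+2^{1-L^2}\bigr)\le2\gamma Dj^2\tau.
\end{equation}

\textbf{If $j\ge j_0$, step 3 finds $K$:} Consider the prefix $W:=\{v:\hat a_v\ge\tau/2\}$. By Lemma~\ref{lem:resample}, each clique vertex with $a_v\ge\tau$ is missing from $W$ with probability $O(\gamma)$. So $j':=|W\cap K|\ge j/2$, except with probability $O(\gamma)$. Also $|W\setminus K|\le2\|\hat a-a'\|_1/\tau$. By \eqref{eq:l1}, this is at most $j^2/(8\cdot10^6L)$ except with probability $O(\gamma DL)$. When both bounds hold, $j'\ge2\cdot10^6L$ and
\[10^6L|W|\le10^6Lj'+j^2/8\le(j')^2.\]
Thus $\Complete(W)$ returns $K$.

\textbf{If $j<j_0$, step 4 finds the successor:} Now $Dj^2\tau\le D'a_{\max}$. By \eqref{eq:l1}, $\|\hat a-a'\|_1\le\sqrt\gamma\,a_{\max}$ except with probability $2\sqrt\gamma D'$. Given this bound, the conditions
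\[\hat a_v\ge\theta\max_u\hat a_u\qquad\text{and}\qquad a'_v\ge\theta a_{\max}\]
agree for every $v$ with $|a_v'/a_{\max}-\theta|>2\sqrt\gamma$. A disagreement requires $a_v'\ge a_{\max}/8$. Since $\|a'\|_1\le D'a_{\max}$, at most $8D'$ vertices qualify. For each of them, $\theta$ falls within $2\sqrt\gamma$ of $a'_v/a_{\max}$ with probability $O(\sqrt\gamma)$. So the round moves to the successor except with probability $O(\sqrt\gamma D')$.

In all cases the round fails with probability $O(\sqrt\gamma D'+1/n)$. The quantities $D'$, $T$, and $1/\delta$ are bounded by powers of $L$ that do not depend on $C$. For a large enough constant $C$, the failure probability is at most $\delta/T$.
\end{proof}

The next lemma explains the presence of hints. At the clique size it considers, the method of \cite{AKS98} takes time $n^{\Theta(\log\log n)}$, and we know of no algorithm with a smaller order of exponent.

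\begin{lemma}[Fewer hints would find smaller cliques faster]\label{lem:hints}\ \\
Suppose Theorem~\ref{thm:extract} holds for $\alpha=1/3$ and $c=3$ with $q$ hints. Then a planted clique of size $k=\lfloor\sqrt n/\log n\rfloor$ can be recovered with probability $1-o(1)$, without hints, in time $n^{q+O(1)}$.
\end{lemma}
\begin{proof}
Let $f$ accept when more than half of all pairs are edges. Suppose at most $n$ pairs have been forced to be edges. Forcing one more raises the acceptance probability by half of a binomial point mass. This point lies within $O(1)$ standard deviations of the mean, so its mass is $\Theta(1/n)$. Hence $P_S(f)-Q(f)=\Theta\bigl(\binom{|S|}2/n\bigr)$ for all $S\subseteq K$.

In particular $P_K(f)-Q(f)=\Theta(L^{-2})$. Any $S\subseteq K$ with $P_S(f)\ge P_K(f)-L^{-3}$ therefore has size $\Omega(k)$, and $\Complete(S)$ returns $K$ on a typical graph. It remains to try all $n^q$ tuples of hints.
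\end{proof}

\subsection{Exact recovery at the threshold}

\begin{theorem}[Accurate detection implies recovery for every prior]\label{thm:threshold}\ \\
Let $k=\lfloor n^\alpha\rfloor$ for a constant $\alpha\in(0,1/2)$. Let $\rho$ be any prior on $k$-subsets of $[n]$, and let $f$ be any test with
\[Q(f)\le2^{-\frac12\log^2(n/k^2)}.\]
Given $G\sim P_\rho$ and oracle access to $f$, the clique can be recovered with probability at least $P_\rho(f)-o(1)$. This takes polynomial time with $O(\log\log n)$ hints, or time $n^{O(\log\log n)}$ without hints. The algorithm does not depend on $\rho$.
\end{theorem}
\begin{proof}
With probability at least $P_\rho(f)-1/L$, the clique $K\sim\rho$ satisfies $P_K(f)\ge1/L$. Fix such a $K$ and apply Theorem~\ref{thm:extract} with $c=1$. With probability $1-o(1)$, the graph is typical and we obtain $S\subseteq K$ with $P_S(f)\ge1/(2L)$. Recall that $t_*=\log(n/k^2)=\Theta(L)$. By \eqref{eq:lr},
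\[|S|^2\ge t_*^2-2\log(2L)\ge(t_*-1)^2.\]
Choose $S'\subseteq S$ of size $\lceil t_*-1\rceil\le L$. Typicality gives $|N(S')\setminus K|\le4k^2+2L^2\le5k^2$.

Take a fresh tuple $R''$ of $\lceil4\log L\rceil$ hints, and let $W:=N(S')\cap N(R'')$. This set contains $K$. Since $G$ is balanced, each noise vertex lies in $N(R'')$ with probability at most $L^{-2}$. By Markov's inequality, $|W|\le k^2/(10^6L)$ with probability $1-o(1)$. In that case $\Complete(W)$ returns $K$.

Without hints, run this algorithm within its time bound on each of the $n^{O(\log\log n)}$ possible tuples, and output any $k$-clique that is found. By Lemma~\ref{lem:complete}, a typical graph has no $k$-clique other than $K$.
\end{proof}

Apply Theorem~\ref{thm:example} with $\mathcal C$ equal to polynomial time, or to time $n^{O(\log\log n)}$. Under $\PCC(\mathcal C)$, it shows that $\frac12$ cannot be replaced by a smaller constant in the corresponding part of Theorem~\ref{thm:threshold}.

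\subsection{One clique vertex in logspace}

We have not tried to optimize the constants in the next statement.

\begin{theorem}[Logspace tests reveal a clique vertex]\label{thm:logspace}\ \\
Let $f$ be the acceptance probability of a multiple access randomized logspace algorithm, and suppose $Q(f)\le n^{-410}$. Then there is a multiple access randomized logspace algorithm that, for every $K\subseteq[n]$ and given only $G\sim P_K$, outputs a vertex of $K$ with probability at least $P_K(f)/40-O(1/n)$.
\end{theorem}
\begin{proof}
We may assume $K\ne\emptyset$, and we let $\kappa:=\max K$. Use Definition~\ref{def:exposure} with $S=\emptyset$ and $\eta=n^{-410}$. Put $\ell:=\ln n$ and $\xi_v:=\ln(Y_v/Y_{v-1})$. Write $y^+$ for $\max(y,0)$.

\textbf{The algorithm:} Estimate each $Y_v$ by running the test on polynomially many random completions of $G[[v]]$. The completions and the test's coins are read from the multiple access string, so an estimate is the same each time it is recomputed. Except with probability $1/n$, all estimates have relative error at most $n^{-3}$. From them compute $O(\log n)$-bit numbers $w_v\in[0,1]$ and $z_v\ge0$ that are within $n^{-2}$ of $\min(\xi_v^+,1)$ and $(\xi_v-1)^+$ respectively.

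Let $\sigma$ be the first $v$ at which the estimate of $Y_v$ is at least $n^{-3}$. Choose one of the following rules uniformly at random, and output an arbitrary vertex if it is undefined.
\begin{enumerate}
\item Output $\sigma$.
\item Output a vertex $v\le\sigma$ with probability proportional to $z_v$.
\item Output a vertex $v>\sigma$ that maximizes the score $\sum_{u\le\sigma}w_uA_{uv}$.
\end{enumerate}
This needs constantly many $O(\log n)$-bit registers in addition to the test's memory. The random choices can be made with error $O(1/n)$.

\textbf{Three likely events:} By \eqref{eq:mart}, the products $\prod_{v\le u,\,v\notin K}(1+e^{\xi_v})/2$ form a nonnegative martingale in $u$ with mean $1$. By the maximal inequality, they are all at most $n$ except with probability $1/n$. For every real $\xi$,
\[\ln\frac{1+e^\xi}2=\frac\xi2+\ln\cosh\frac\xi2\ge\frac\xi2+\frac{\min(\xi^+,1)^2+(\xi-1)^+}{10}.\]
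On $[0,1]$ this follows from $\ln\cosh y\ge y^2/2-y^4/12$. For $\xi\ge1$ it follows because the derivative of $\ln\cosh(\xi/2)$ exceeds $1/5$. So, except with probability $O(1/n)$,
\begin{equation}\label{eq:noise}
\sum_{v\le u,\,v\notin K}\Bigl(\xi_v+\frac{w_v^2+z_v}5\Bigr)\le2\ell+1\qquad\text{for all }u.
\end{equation}

Second, $Y_v$ is a martingale from time $\kappa$ onwards. Hence $Y_n\le nY_\kappa$ except with probability $1/n$.

Third, fix the random string. Then $\sigma$ is a stopping time, and $w:=(w_u)_{u\le\sigma}$ is determined by $G[[\sigma]]$. The entries $X_{uv}$ of Definition~\ref{def:typical} with $u\le\sigma<v$ are zero or independent uniform signs, given $G[[\sigma]]$. By Hoeffding's inequality, except with probability $2/n$,
\begin{equation}\label{eq:score}
\Bigl|\sum_{u\le\sigma}w_uX_{uv}\Bigr|\le2\|w\|_2\sqrt\ell\qquad\text{for all }v>\sigma.
\end{equation}

\textbf{One of the rules succeeds:} With probability at least $P_K(f)-O(1/n)$, the estimates are accurate, the three events hold, and $f(G)\ge1/n$. Then $Y_\kappa\ge n^{-2}$, so $\sigma$ exists and $\sigma\le\kappa$. If $\sigma=\kappa$, rule 1 succeeds. Assume $\sigma<\kappa$.

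Let $w(K)$ and $z(K)$ be the sums of $w_v$ and $z_v$ over clique vertices $v\le\sigma$. Since $Y_0\le2\eta$ and $Y_\sigma\ge n^{-3}/2$, we have $\sum_{v\le\sigma}\xi_v\ge407\ell-\ln4$. Subtracting \eqref{eq:noise} gives
\[w(K)+z(K)\ge400\ell+\frac15\sum_{v\le\sigma,\,v\notin K}(w_v^2+z_v).\]
If $z(K)\ge w(K)$, then $z(K)$ is positive and at least a tenth of the sum of $z_v$ over noise vertices $v\le\sigma$. Rule 2 then succeeds with probability at least $1/11$.

Otherwise $w(K)\ge200\ell$ and $\|w\|_2^2\le11w(K)$, so $4\|w\|_2\sqrt\ell\le\sqrt{176\,w(K)\,\ell}<w(K)$. The score of $v>\sigma$ equals $w(K)\one_{v\in K}+\sum_{u\le\sigma}w_uX_{uv}$. By \eqref{eq:score}, $\kappa$ has a higher score than every noise vertex after $\sigma$, and rule 3 succeeds. In each case the success probability is at least $1/33-O(1/n)$.
\end{proof}

\section{Auxiliary Lemmas}
\label{sec:aux}

In this section $k=|K|\ge n^\alpha$ for a constant $\alpha>0$.

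\begin{lemma}[Planted graphs are typical]\label{lem:typical}\ \\
A graph $G\sim P_K$ is typical with probability $1-O(1/n)$.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, $G$ is balanced except with probability $ne^{-k/18}$.

Let $X'$ be $X$ with its diagonal set to zero, so that $\|X_W\|\le\|X'_W\|+1$. Fix $W$ of size $m\ge1$. For a unit vector $y$, Hoeffding's inequality gives $\Pr(|y^\top X'_Wy|\ge s)\le2e^{-s^2/4}$. The unit sphere has a $1/4$-net of size at most $9^m$, and $\|X'_W\|$ is at most twice the maximum of $|y^\top X_W'y|$ over the net \cite[Chapter 4]{Ver18}. With $s=3\sqrt{mL}$, we get $\Pr(\|X'_W\|\ge6\sqrt{mL})\le2\cdot9^mn^{-3m}$. The sum over all $W$ is $O(n^{-2})$.

For a fixed $S\subseteq K$, the count $|N(S)\setminus K|$ is binomial with mean at most $\lambda:=n2^{-|S|}$. Hence $\E\,2^{|N(S)\setminus K|}\le e^\lambda\le2^{2\lambda}$, and the count exceeds $2\lambda+2L^2$ with probability at most $2^{-2L^2}$. There are at most $(L+1)2^{L^2}$ sets of size at most $L$.
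\end{proof}

\begin{lemma}[Completing the clique from an arbitrary list]\label{lem:complete}\ \\
If $G$ is typical, then $K$ is its only clique of size $k$. There is a polynomial time procedure $\Complete(W)$, given $G$ and $k$, that on a typical graph returns either $K$ or nothing. It returns $K$ for every nonempty $W$ with $|W\cap K|\ge1000\sqrt{|W|L}$.
\end{lemma}
\begin{proof}
Any other $k$-clique contains a noise vertex, and so has at most $2k/3$ vertices in $K$. Its set $U$ of noise vertices then has size at least $k/3$. The matrix $X_U$ is all ones, with norm $|U|>7\sqrt{|U|L}$, which is a contradiction.

The procedure builds polynomially many candidate sets and returns one only if it is a $k$-clique. Let $J:=W\cap K$, $j:=|J|$, and $m:=|W|$. Suppose $j\ge1000\sqrt{mL}$, which implies $j\ge10^6L$. The procedure tries every value of $j$, so we may treat $j$ as known.

\textbf{Approximating $J$:} Compute a unit vector $y$ such that $y^\top A_Wy$ is within $1$ of the top eigenvalue of $A_W=\one_J\one_J^\top+X_W$. Then $\langle y,\one_J\rangle^2\ge j-15\sqrt{mL}\ge0.985j$. Trying both signs of $y$, we may assume $\|y-\one_J/\sqrt j\|_2^2\le0.03$. Let $W':=\{v\in W:y_v\ge1/(2\sqrt j)\}$. Each vertex of $W'\triangle J$ contributes at least $1/(4j)$ to this squared distance. Hence $|W'\triangle J|\le0.12j$.

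\textbf{Extending to $K$:} Let $F:=\{v\in[n]:\sum_{u\in W'}A_{uv}\ge3j/4\}$. For $v\in K$ the sum is at least $j-|W'\triangle J|\ge0.88j$, so $K\subseteq F$. Suppose $F\setminus K$ had a subset $F'$ of size $d:=\lceil250L\rceil\le j$. Then
\[\tfrac34dj\le\one_{F'}^\top X\one_{W'}\le7\sqrt{2.12\,jL}\cdot\sqrt{1.12\,dj}\le11j\sqrt{dL},\]
which gives $d\le216L$, a contradiction. So each noise vertex has at most $2k/3+250L<k-1$ neighbors in $F$. The candidate is the set of vertices of $F$ with at least $k-1$ neighbors in $F$, and it equals $K$.
\end{proof}

\begin{thebibliography}{BJRZ24}

\bibitem[AAK+07]{AAK07} N.~Alon, A.~Andoni, T.~Kaufman, K.~Matulef, R.~Rubinfeld, and N.~Xie. Testing $k$-wise and almost $k$-wise independence. In \emph{STOC}, 2007.

\bibitem[AKS98]{AKS98} N.~Alon, M.~Krivelevich, and B.~Sudakov. Finding a large hidden clique in a random graph. \emph{Random Structures \& Algorithms}, 13:457--466, 1998.

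\bibitem[BB20]{BB20} M.~Brennan and G.~Bresler. Reducibility and statistical-computational gaps from secret leakage. In \emph{COLT}, 2020. arXiv:2005.08099.

\bibitem[BJ23]{BJ23} G.~Bresler and T.~Jiang. Detection-recovery and detection-refutation gaps via reductions from planted clique. In \emph{COLT}, 2023. arXiv:2306.17719.

\bibitem[BJRZ24]{BJRZ24} A.~Bogdanov, C.~Jones, A.~Rosen, and I.~Zadik. Low-degree security of the planted random subgraph problem. arXiv:2409.16227, 2024.

\bibitem[DGP14]{DGP14} Y.~Dekel, O.~Gurel-Gurevich, and Y.~Peres. Finding hidden cliques in linear time with high probability. \emph{Combinatorics, Probability and Computing}, 23, 2014. arXiv:1010.2997.

\bibitem[HS23]{HS23} S.~Hirahara and N.~Shimizu. Hardness self-amplification: simplified, optimized, and unified. In \emph{STOC}, 2023. ECCC TR23-026.

\bibitem[HS24]{HS24} S.~Hirahara and N.~Shimizu. Planted clique conjectures are equivalent. In \emph{STOC}, 2024. ECCC TR24-058.

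\bibitem[ILPS22]{ILPS22} R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell. Reproducibility in learning. In \emph{STOC}, 2022.

\bibitem[KM26]{KM26} D.~Kunisky and S.~Mao. Improved polynomial-time algorithms for detecting and recovering planted $\Theta(\sqrt n)$-cliques. arXiv:2609.24780, 2026.

\bibitem[Mar20]{Mar20} J.~Mardia. Is the space complexity of planted clique recovery the same as that of detection? arXiv:2008.12825, 2020.

\bibitem[Mar21]{Mar21} J.~Mardia. Logspace reducibility from secret leakage planted clique. arXiv:2107.11886, 2021.

\bibitem[MRS21]{MRS21} P.~Manurangsi, A.~Rubinstein, and T.~Schramm. The strongish planted clique hypothesis and its consequences. In \emph{ITCS}, 2021. arXiv:2011.05555.

\bibitem[PW17]{PW17} Y.~Polyanskiy and Y.~Wu. Strong data-processing inequalities for channels and Bayesian networks. In \emph{Convexity and Concentration}. Springer, 2017.

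\bibitem[SW22]{SW22} T.~Schramm and A.~S.~Wein. Computational barriers to estimation from low-degree polynomials. \emph{Annals of Statistics}, 50, 2022.

\bibitem[SZ99]{SZ99} M.~Saks and S.~Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. \emph{Journal of Computer and System Sciences}, 58, 1999.

\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Yao82]{Yao82} A.~C.~Yao. Theory and applications of trapdoor functions. In \emph{FOCS}, 1982.

\end{thebibliography}
\end{document}
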